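# The Optimal Dimension-Free Best-Iterate Rate in Time-Varying Monotone Games of Bounded Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

In time-varying Lipschitz monotone games with a common Nash equilibrium, the optimistic gradient algorithm is known to have best-iterate tangent residual $O(1/\sqrt T)$. In a fixed game the optimal rate is $1/T$. We determine what lies between. Let $V$ bound the total variation of the gradient operators in the supremum norm. With a common equilibrium, two gradient calls per round, and unit Lipschitz constant and diameter, the optimal dimension-free best-iterate rate is
$$\Theta\big(T^{-1}+\min\{V^{1/3}T^{-2/3},\,T^{-1/2}\}\big).$$
More generally, we find the optimal joint dependence on $V$, the path length of the equilibria, the number of changes, and the number $k\ge2$ of calls per round. The lower bound holds for every randomized algorithm, at every round, for the duality gap of bilinear zero-sum games on Euclidean balls of dimension $O((kT)^3)$. It is attained by an anchored algorithm that needs no knowledge of the changes, but requires the players to share a few scalars per step. With five calls per round and no limit on the number of changes, the time-averaged residual is also optimal, up to an additive $O(\log T/T)$.

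## 1 Introduction

We study repeated games whose cost functions change over time. Each round's game is monotone, and the players learn about it through a few evaluations of its gradient. Their error is the tangent residual in the game currently being played.

The question is the following. *If the games change little in total, how much faster than $1/\sqrt T$ can any algorithm be, and how much does a common equilibrium help?*

### 1.1 Background

Our starting point is the paper *Similarity and Separation of Last-Iterate Convergence between Optimism and Reflected Algorithms in Time-Varying Games*, cited below as [S]. It gives two very different guarantees.

Its Theorem 6 shows that the optimistic gradient (OG) algorithm, with two gradient calls per round, has best-iterate rate $O(1/\sqrt T)$ in uniformly Lipschitz monotone games with a common equilibrium. The games may change arbitrarily fast.

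Its Theorem 4 gives the accelerated reflected gradient (ARG) algorithm the last-iterate rate $O(1/T)$ on bounded action sets, but only when the deviations $G_t$ from a limit game satisfy $\sum_t t^2\|G_t\|<\infty$. Its Theorem 3 shows that ARG can diverge in a periodic game.

This leaves open whether acceleration survives when the games change by a moderate amount. We show that part of it survives, and we determine how much.

### 1.2 Related works

#### 1.2.1 Fixed games

The extragradient and optimistic algorithms have last-iterate rate $\Theta(1/\sqrt T)$ (Golowich et al. (2020); Cai et al. (2022)). Anchoring improves this to $O(1/T)$ (Yoon & Ryu (2021); Lee & Kim (2021); Cai & Zheng (2023); Cai et al. (2024)). The rate $1/T$ is optimal already in bilinear games (Ouyang & Xu (2021); Yoon & Ryu (2021)). Yang et al. (2026) give weighted summability conditions on errors under which anchored proximal methods keep this rate.

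#### 1.2.2 Time-varying games

Feng et al. (2023) study periodic and convergent perturbed bilinear games, and Chen & Yu (2025) study convergent perturbed monotone games. Duvocelle et al. (2023) and Hadiji et al. (2024) prove tracking bounds under strong monotonicity or contractivity.

Closest to our question are Zhang et al. (2022) and Anagnostides et al. (2023). They bound equilibrium gaps in terms of the variation of the payoffs and of the equilibria. Their players are uncoupled no-regret learners, which is a more restrictive model than ours. Their gap bounds give rates no faster than $1/\sqrt T$, even when the game is fixed. We know of no earlier result that identifies the optimal dependence on the variation.

### 1.3 Our contributions

- **A lower bound for all algorithms** (Theorem 1). It holds in high-dimensional bilinear zero-sum games. In particular, no algorithm with a constant number of calls per round improves the rate in Theorem 6 of [S] once $V$ is of order $\sqrt T$.
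- **A matching algorithm** (Theorem 2). It needs only two calls per round and adapts to all the budgets at once. For bounded variation and a common equilibrium, it improves $T^{-1/2}$ to the optimal $T^{-2/3}$.
- **An average guarantee** (Theorem 3). With five calls per round, the time-averaged residual is optimal up to an additive logarithmic term, when the number of changes is unrestricted.

**Table 1.** Optimal dimension-free best-iterate rates, with two calls per round and unit Lipschitz constant and diameter.

| Common equilibrium | Changes of the game | OG bound in [S] | Optimal order |
|---|---|---|---|
| yes | $V\le 1/T$ | $T^{-1/2}$ | $T^{-1}$ |
| yes | $1/T\le V\le\sqrt T$ | $T^{-1/2}$ | $V^{1/3}T^{-2/3}$ |
| yes | $V\ge\sqrt T$ | $T^{-1/2}$ | $T^{-1/2}$ |
| yes | at most $S$ changes | $T^{-1/2}$ | $\sqrt{S+1}/T$ |
| no | $1/T\le V\le T$ | none | $\sqrt{V/T}$ |

**Remark 1.** Several ingredients are borrowed. Splitting the horizon according to a variation budget follows Besbes et al. (2015). Bidiagonal hard instances appear in Ouyang & Xu (2021). Hiding an instance by rotations goes back to Nemirovski (1992), and Chewi et al. (2023) give a randomized version. Our basic step is the fast extragradient step of Lee & Kim (2021), in the constrained form of Cai et al. (2024). Projection onto a separating half-space is the device of Solodov & Svaiter (1999). The new ingredients are the attachment of many hard chains to one hidden coordinate, and a restart test whose failure certifies that variation has been spent.

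Section 2 defines the model and the algorithm. Sections 3 and 4 state the lower and upper bounds, and Section 5 concludes. Complete proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notations

Vector norms are Euclidean, and matrix norms are spectral unless stated otherwise. The action set $\mathcal Z$ is closed and convex, with diameter at most $D$. Its projection is $\Pi$ and its normal cone at $z$ is $N_{\mathcal Z}(z)$. We write $\|F\|_{\mathcal Z}=\sup_{z\in\mathcal Z}\|F(z)\|$.

### 2.2 Model of time-varying games

The game of round $t$ is described by the operator $F_t$ that stacks the players' gradients. Every $F_t$ is monotone and $L$-Lipschitz on $\mathcal Z$. A Nash equilibrium of round $t$ is a point $z_t^*\in\mathcal Z$ with $\langle F_t(z_t^*),z-z_t^*\rangle\ge0$ for all $z\in\mathcal Z$.

**Definition 1.** Let $V,P\ge0$, and let $S$ be an integer with $0\le S\le T-1$. The sequence $F_1,\dots,F_T$ belongs to $\mathcal G(V,P,S)$ if

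1. $\sum_{t<T}\|F_{t+1}-F_t\|_{\mathcal Z}\le V$;
2. some choice of equilibria satisfies $\sum_{t<T}\|z^*_{t+1}-z^*_t\|\le P$;
3. $F_{t+1}\ne F_t$ for at most $S$ values of $t$.

A common equilibrium means $P=0$. Taking $P=DT$ removes condition 2, and taking $S=T-1$ removes condition 3.

**Definition 2.** In round $t$, a *$k$-call learner* evaluates $F_t$ at up to $k$ adaptively chosen points and then announces a point $z_t\in\mathcal Z$. It may use randomness and all past information.

The OG algorithm of [S] is a 2-call learner that announces its half-step iterate. Our rates are expressed through
$$\nu=\frac{kTV}{LD},\qquad \Lambda=1+\frac PD,\qquad \Gamma=1+\min\Big\{(\nu\Lambda)^{1/3},\ \nu^{1/2},\ (S\Lambda)^{1/2},\ S\Big\}.$$

### 2.3 Tangent residual and duality gap

The tangent residual in round $t$ is $r_t(z)=\min_{c\in N_{\mathcal Z}(z)}\|F_t(z)+c\|$.

For a convex-concave zero-sum game $f_t$ on $\mathcal Z=\mathcal X\times\mathcal Y$, the operator is $F_t=(\nabla_xf_t,-\nabla_yf_t)$, and
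$$\operatorname{gap}_t(x,y)=\max_{y'\in\mathcal Y}f_t(x,y')-\min_{x'\in\mathcal X}f_t(x',y).$$
For $c\in N_{\mathcal Z}(z)$, convexity gives $f_t(x,y')-f_t(x',y)\le\langle F_t(z)+c,z-z'\rangle$. Hence
$$\operatorname{gap}_t(z)\le D\,r_t(z).\tag{1}$$

### 2.4 The algorithm

**Algorithm 1.** Cut-restarted anchored gradient (CAG) algorithm.

**Input:** $\eta=1/(2L)$, $z_0\in\mathcal Z$, $k\ge2$.

Initialize $a,x\leftarrow z_0$; $\ g,h\leftarrow0$; $\ s\leftarrow0$. In round $t$, perform the following *step* $\lfloor k/2\rfloor$ times.

1. Set $w\leftarrow\frac{sx+a}{s+1}$ and $y\leftarrow\Pi\big(w-\frac{s}{s+1}g\big)$.
2. Set $x\leftarrow\Pi(w-\eta F_t(y))$, then $g\leftarrow w-x+\eta F_t(x)-\eta F_t(y)$ and $s\leftarrow s+1$. Record $(x,g)$.
3. Set $h'\leftarrow\max\{\langle g,a-x\rangle,0\}\,g/\|g\|^2$, with $h'=0$ if $g=0$. If $\|h'\|>\|h\|$, set $h\leftarrow h'$.
4. If $s\|g\|\le4\|h\|$, *accept* the step. Otherwise *reject* it and restart: $a\leftarrow\Pi(a-h)$; $\ x\leftarrow a$; $\ g,h\leftarrow0$; $\ s\leftarrow0$.

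Announce the point recorded in round $t$ that has the smallest $\|g\|$.

Each step makes two gradient calls, both inside $\mathcal Z$. Each recorded pair satisfies
$$g\in\eta F_t(x)+N_{\mathcal Z}(x),\qquad\text{so}\qquad \eta\, r_t(x)\le\|g\|.\tag{2}$$
By monotonicity, the half-space $\{z:\langle g,x-z\rangle\ge0\}$ contains every equilibrium of round $t$. The vector $h$ stores the deepest such cut seen from the anchor $a$. The inner products in lines 3 and 4 are sums over all players, so the algorithm is not uncoupled.

## 3 Lower bound for all algorithms

**Theorem 1.** *Fix $k,T\ge1$, $L,D>0$ and budgets $V,P,S$. There is a product $\mathcal Z$ of two Euclidean balls, of diameter $D$ and dimension $O((kT)^3)$, with the following property. For every randomized $k$-call learner there is a fixed sequence of bilinear zero-sum games*
$$f_t(x,y)=\langle y,A_t(x-x_t^*)\rangle$$
*in $\mathcal G(V,P,S)$ such that, with probability at least $0.99$,*
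$$D\,r_t(z_t)\ \ge\ \operatorname{gap}_t(z_t)\ \ge\ \frac{LD^2\,\Gamma}{6000\,kT}\qquad\text{for all }t\le T.$$
*Moreover, $\|A_{t+1}-A_t\|\le L\Gamma/(kT)$ for all $t<T$. The learner may know all parameters and may query outside $\mathcal Z$.*

*Proof sketch.* Take $P=0$, constant $k$ and $L=D=1$. Cut the horizon into $J$ windows. At the start of each window, attach a new hard chain to a hidden coordinate of the equilibrium, with a small weight $\lambda$. The chain is too long to traverse within the window, so it forces a residual of order $\lambda$. Attaching it costs variation of order $\lambda$.

Each chain reveals about $(\lambda T/J)^2$ of the squared distance to the equilibrium. The hidden coordinate can therefore be reused as long as $J(\lambda T/J)^2\lesssim1$. Together with $J\lambda\lesssim V$, this allows $\lambda\asymp V^{1/3}T^{-2/3}$.

The complete proof is in Appendix B.

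## 4 Convergence results of the CAG algorithm

### 4.1 Best iterate

**Theorem 2.** *For $k\ge2$ and every sequence in $\mathcal G(V,P,S)$, the CAG algorithm satisfies*
$$\min_{t\le T}r_t(z_t)\le\frac{70\,LD\,\Gamma}{kT}.$$
*If there is a common equilibrium $z^*$, then $\mathcal Z$ may be unbounded, and the bound holds with $P=0$ and any $D\ge\|z_0-z^*\|$.*

*Proof sketch.* Consider a run between restarts with $m$ accepted steps and deepest cut $\delta$. Its last accepted point has residual $O(L\delta/m)$. The restart reduces the squared distance from the anchor to an equilibrium by $\delta^2$. A potential function shows that the run cannot end until variation $\Omega(L\delta/m)$ has been spent. Hölder's inequality combines these three facts.

The complete proof is in Appendix C.

Theorems 1 and 2 show that the optimal rate is $\Theta(LD\Gamma/(kT))$ for every $k\ge2$. Table 1 follows by substitution.

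**Remark 2.** The assumption of bounded accumulated perturbations in [S], namely $\sum_t\|F_t-F_\infty\|_{\mathcal Z}<\infty$, implies bounded variation. If, in addition, all the games are monotone and $L$-Lipschitz and share an equilibrium, Theorem 2 gives $O(T^{-2/3})$. Theorem 1 concerns the class $\mathcal G(V,P,S)$. We do not claim optimality within this smaller class, or for periodic games whose period is shorter than $T$.

### 4.2 Average iterate

The *five-call variant* performs two CAG steps per round. To each recorded pair it associates the normal vector $c=g-\eta F_t(x)$. It uses its fifth call at the previously announced point, keeping that point's stored normal vector. Among these candidates it announces the one with the smallest $\|\eta F_t(x)+c\|$.

**Theorem 3.** *Let $k=5$, $T\ge2$ and $S=T-1$. For every sequence in $\mathcal G(V,P,S)$, the five-call variant satisfies*
$$\sum_{t=1}^Tr_t(z_t)\le C_0\,LD\,(\Gamma+\log T),$$
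*where $C_0$ is an absolute constant.*

By Theorem 1 and (1), this is optimal up to the additive logarithm. The same holds for the cumulative duality gap in zero-sum games.

*Proof sketch.* Just after a restart, the new iterates may have large residuals. The previously announced point remains good until further variation is spent. Taking the better of the two avoids losing a logarithmic factor at every restart.

The complete proof is in Appendix D.

## 5 Conclusion

We have determined the optimal dimension-free best-iterate rate in time-varying Lipschitz monotone games, for learners with at least two calls per round. With a common equilibrium and two calls, the $1/\sqrt T$ guarantee of [S] can be improved exactly when $V=o(\sqrt T)$ or $S=o(T)$. For a constant variation budget, a common equilibrium raises the optimal exponent from $1/2$ to $2/3$.

It remains open whether uncoupled players can attain these rates. The optimal rates in fixed dimension are also not addressed here.

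## A Additional lemma

The following is a form of the standard lazy sampling of a random rotation.

**Lemma 1.** *Let $U_1,U_2$ be independent Haar orthogonal matrices, each of size greater than $2Q$. A deterministic procedure makes adaptive queries $(x_q,y_q)$, $q\le Q$. It receives $(U_1\alpha_q,U_2\beta_q)$, where $(\alpha_q,\beta_q)$ is a fixed function of $q$ and $(U_1^\top x_q,U_2^\top y_q)$. Then the process can be realized together with independent standard Gaussian vectors $G_q,H_q$ so that, for every $q$,*
$$U_1^\top x_q\in\operatorname{span}\{G_1,\dots,G_q,\alpha_1,\dots,\alpha_{q-1}\},$$
$$U_2^\top y_q\in\operatorname{span}\{H_1,\dots,H_q,\beta_1,\dots,\beta_{q-1}\}.$$

*Proof.* Reveal each matrix only where it is needed. At any time, $U_1$ is known on a subspace $E$. By invariance of Haar measure and induction, given everything revealed so far, its restriction to $E^\perp$ is a uniform isometry onto $(U_1E)^\perp$. This restriction is independent of the unrevealed part of $U_2$.

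Suppose $x_q$ has a nonzero component in $(U_1E)^\perp$. The preimage of the normalized component is uniform on the unit sphere of $E^\perp$. Generate it as the normalized projection of the fresh Gaussian $G_q$ onto $E^\perp$. This replaces $E$ by $E+\operatorname{span}\{G_q\}$.

To reveal $U_1\alpha_q$, sample the image of the component of $\alpha_q$ in $E^\perp$ with separate randomness. This replaces $E$ by $E+\operatorname{span}\{\alpha_q\}$. Thus $E$ is always spanned by vectors of the two stated kinds. The argument for $U_2$ is the same. ∎

## B Missing proofs of Theorem 1

We treat each announced point as one more query whose answer is ignored. After padding, there are exactly $k+1$ queries per round.

### B.1 Parameters

Put $n=kT$, $\rho=D/\sqrt8$, and
$$\gamma=\max\{1,\Gamma-1\}\ge\Gamma/2,\qquad J=\big\lceil\max\{\gamma,\gamma^2/\Lambda\}\big\rceil.$$
If $\Gamma\le2$, then $J=1$. Otherwise the definition of $\Gamma$ gives
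$$J\le S,\qquad J\gamma\le2\max\{\gamma^2,\gamma^3/\Lambda\}\le2\nu.\tag{3}$$
In either case $J\le T$. Split the rounds into $J$ consecutive nonempty windows of length at most $\lceil T/J\rceil$.

Split $\{1,\dots,J\}$ into consecutive groups of size $B=\lceil J/\lfloor\Lambda\rfloor\rceil$, the last possibly shorter. The number $K$ of groups satisfies $K\le\Lambda$ and $(K-1)B\le J$. Let $\beta(j)$ be the group of $j$. Define
$$m=(k+1)\lceil T/J\rceil+1,\qquad\lambda=\frac{\gamma}{4Jm}.$$
Then $n/J\le m\le5n/J$. Since $B\le2J/\Lambda+1$, $\gamma^2\le J\Lambda$ and $\gamma\le J$, we have $B\gamma^2/J^2\le3$. Therefore
$$\frac{\gamma}{20n}\le\lambda\le\frac{\gamma}{4n},\qquad\lambda m\sqrt B\le\frac12.\tag{4}$$

### B.2 The basic instance

Define $C\in\mathbb R^{m\times m}$ by
$$(Cx)_1=x_1/\sqrt m,\qquad(Cx)_i=x_i-x_{i-1}\quad(2\le i\le m).$$
Let $u=\sqrt m\,(1,\dots,1)$ and $v=(1,m^{-1/2},\dots,m^{-1/2})$. Then
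$$\|C\|\le2,\quad Cu=e_1,\quad\|u\|=m,\quad\langle v,Cx\rangle=x_m/\sqrt m,\quad\|v\|\le\sqrt2.\tag{5}$$

The variables are $x=(\xi_1,\dots,\xi_K,x^1,\dots,x^J)\in\mathbb R^p$ and $y=(y^1,\dots,y^J)\in\mathbb R^{p'}$. Here each $\xi_\beta$ is a scalar and $x^i,y^i\in\mathbb R^m$. In window $j$ we use the matrix $M_j$ given by
$$(M_jx)^i=Cx^i+\lambda\,\mathbf 1\{i\le j\}\,\xi_{\beta(i)}\,e_1.$$
Let $\bar x_j$ have $\xi_{\beta(j)}=\rho$ and all other coordinates zero. Note that $\|M_j\|\le2+\lambda\sqrt B\le3$.

Fix $\kappa\in[3/4,1]$. The *answers* to a query $(x,y)$ in window $j$ are $M_j^\top y$ and $M_j(x-\kappa\bar x_j)$. Call a sequence of queries a *span run* if each $x$ lies in the span of the earlier first answers and each $y$ lies in the span of the earlier second answers.

**Lemma 2.** *In a span run with $k+1$ queries per round, every query of window $j$ with $\|x\|\le\rho$ satisfies*
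$$\|M_j(x-\kappa\bar x_j)\|\ge\frac{\lambda\rho}{4\sqrt2}.$$

*Proof.* Before window $i$, block $i$ of the answers is $(C^\top y^i,Cx^i)$. By induction, block $i$ of every query and answer is zero before that window.

The matrix $C$ is bidiagonal, and the coupling enters only through $e_1$. A second induction shows that the $q$-th query of window $j$ has $x^j$ and $y^j$ supported on their first $q-1$ coordinates. The window has fewer than $m$ queries, so $x^j_m=0$ throughout it.

Next we show that every query satisfies
$$\xi_\beta=\lambda\sum_{i:\,\beta(i)=\beta}\langle u,x^i\rangle\qquad\text{for every group }\beta.\tag{6}$$
The relation is linear, so it suffices to check it for a first answer $M_l^\top y$ given in some window $l$. There $y^i=0$ for $i>l$. The $\xi_\beta$-coordinate of the answer is therefore $\lambda\sum_{\beta(i)=\beta}y_1^i$. Its $i$-th block is $C^\top y^i$, and $\langle u,C^\top y^i\rangle=y^i_1$ by (5). This proves (6).

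By (4), (5) and (6), $|\xi_\beta|\le\lambda m\sqrt B\,\|x\|\le\rho/2$. Finally,
$$\big\langle v,(M_j(x-\kappa\bar x_j))^j\big\rangle=\frac{x^j_m}{\sqrt m}+\lambda(\xi_{\beta(j)}-\kappa\rho)\le-\frac{\lambda\rho}4.$$
The claim follows from $\|v\|\le\sqrt2$. ∎

### B.3 The games and their budgets

Let $Q=(k+1)T$ and $d=230\,Q(p+p')$. Identify the players' spaces with $\mathbb R^{p\times d}$ and $\mathbb R^{p'\times d}$, under the Frobenius norm. Since $p+p'\le11n$, the total dimension is $O(n^3)$. Let $\mathcal X,\mathcal Y$ be the centered balls of radius $\rho$, so that $\mathcal Z$ has diameter $D$.

Fix a unit vector $b\in\mathbb R^d$ and orthogonal maps $U_1,U_2$ of the two spaces. For $t$ in window $j$, set
$$A_tx=\frac L3\,U_2\big(M_j\,(U_1^\top x)\big),\qquad x_t^*=U_1(\bar x_jb^\top),$$
where $M_j$ acts by left multiplication. The operator
$$F_t(x,y)=(A_t^\top y,\,-A_t(x-x_t^*))$$
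is monotone and $L$-Lipschitz, and it vanishes at $(x^*_t,0)\in\mathcal Z$. If $J=1$, the game is fixed and all budgets hold. For $J>1$ we check them in turn.

*Changes.* There are $J-1\le S$ of them. Each satisfies $\|A_{t+1}-A_t\|=L\lambda/3\le L\Gamma/n$.

*Path length.* The equilibrium moves $K-1\le P/D$ times, each time by $\sqrt2\rho=D/2$.

*Variation.* At the start of window $j\ge2$, the operator changes on $\mathcal Z$ by at most
$$\tfrac L3\big(2\lambda\rho+\|M_j\bar x_j-M_{j-1}\bar x_{j-1}\|\big).$$
The last norm equals $\lambda\rho$ within a group. It is at most $\lambda\rho(1+\sqrt B)$ when a new group starts. By $(K-1)B\le J$, (3) and (4), the total variation is at most
$$\frac43LJ\lambda\rho\le\frac{2L\rho\nu}{3n}\le V.$$

Thus the sequence belongs to $\mathcal G(V,P,S)$ for every choice of $U_1,U_2$.

### B.4 Final proof

Fix the learner's random seed, and draw $U_1,U_2$ independently from Haar measure. Write $X_q=U_1^\top x_q$ and $Y_q=U_2^\top y_q$ for the rotated queries. Up to nonzero scalar factors, the rotated answers in window $j$ are
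$$M_j^\top Y_q\qquad\text{and}\qquad M_j(X_q-\bar x_jb^\top).$$

Apply Lemma 1, viewing $G_q,H_q$ as Gaussian matrices with $d$ columns. Let $W\subset\mathbb R^d$ be the span of all their rows. This subspace has a rotation-invariant law and dimension at most $Q(p+p')$. Hence $\mathbb E\|\Pi_Wb\|^2\le1/230$. By Markov's inequality, $\|\Pi_Wb\|^2\le7/16$ with probability at least $0.99$.

On this event, let $b'$ be the unit vector in the direction of $b-\Pi_Wb$. Then $\kappa=\langle b,b'\rangle\ge3/4$.

Multiply the inclusions of Lemma 1 on the right by $b'$. All the Gaussian matrices vanish, and the answers become
$$M_j^\top(Y_qb')\qquad\text{and}\qquad M_j(X_qb'-\kappa\bar x_j).$$
So $(X_qb',Y_qb')$ is a span run.

Let $z_t=(x_q,y_q)$ be an announced point in window $j$. Then $\|X_qb'\|\le\rho$, and Lemma 2 gives
$$\|A_t(x_q-x_t^*)\|\ge\frac L3\|M_j(X_qb'-\kappa\bar x_j)\|\ge\frac{L\lambda\rho}{12\sqrt2}.$$
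Since $f_t(x_t^*,y_q)=0$, it follows from (4) that
$$\operatorname{gap}_t(z_t)\ge\rho\,\|A_t(x_q-x_t^*)\|\ge\frac{LD^2\lambda}{96\sqrt2}\ge\frac{LD^2\Gamma}{3840\sqrt2\,n}\ge\frac{LD^2\Gamma}{6000\,n}.$$

This holds for all $t$ with probability at least $0.99$ over $U_1,U_2$ and the seed. Some fixed pair $U_1,U_2$ therefore achieves that probability over the seed alone. Inequality (1) completes the proof. ∎

## C Missing proofs of Theorem 2

An *epoch* is a maximal nonempty run of steps between restarts. It is *complete* if it ends with a rejected step. Only the last epoch can be incomplete.

### C.1 Approximate monotonicity of the potential function

Fix an epoch with anchor $a$. Let $(x_s,g_s)$ be the pair recorded at its $s$-th step, with $x_0=a$ and $g_0=0$. Let $F^{(s)}$ be the operator used at that step. For $s\ge1$ put $v_s=\eta\|F^{(s+1)}-F^{(s)}\|_{\mathcal Z}$, and put $v_0=0$. Define
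$$u_s=sg_s,\qquad\Phi_s=\tfrac12\|u_s\|^2-\langle u_s,a-x_s\rangle,\qquad\pi_{s+1}=sx_s+a-(s+1)x_{s+1}.$$

**Lemma 3.** *For each step $s+1\ge1$ of the epoch,*
$$\|u_{s+1}-\pi_{s+1}\|\le\tfrac12\|u_s-\pi_{s+1}\|,\tag{7}$$
$$\Phi_{s+1}\le\Phi_s+sv_s\,\|u_s+x_s-a\|+\tfrac23s^2v_s^2.\tag{8}$$

*Proof.* Write $\pi=\pi_{s+1}$, and let $w,y$ be the points in line 1 of this step. Then
$$x_{s+1}=w-\frac{\pi}{s+1},\qquad y=\Pi\Big(w-\frac{u_s}{s+1}\Big).$$
Since $x_{s+1}\in\mathcal Z$ and $\Pi$ is nonexpansive, $\|x_{s+1}-y\|\le\|u_s-\pi\|/(s+1)$. Also
$$u_{s+1}-\pi=(s+1)\,\eta\big(F^{(s+1)}(x_{s+1})-F^{(s+1)}(y)\big).$$
With $\eta L=1/2$, this proves (7).

Let $\Delta=x_{s+1}-x_s$. The definition of $\pi$ gives
$$(s+1)\Delta=a-x_s-\pi,\qquad s\Delta=a-x_{s+1}-\pi.$$
Consequently,
$$\begin{aligned}
s(s+1)\langle g_{s+1}-g_s,\Delta\rangle
&=\langle u_{s+1},a-x_{s+1}-\pi\rangle-\langle u_s,a-x_s-\pi\rangle\\
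&=\Phi_s-\Phi_{s+1}+\tfrac12\|u_{s+1}-\pi\|^2-\tfrac12\|u_s-\pi\|^2.
\end{aligned}$$

For $s\ge1$, (2) and the monotonicity of $F^{(s+1)}+N_{\mathcal Z}$ give $\langle g_{s+1}-g_s,\Delta\rangle\ge-v_s\|\Delta\|$. For $s=0$ the left side above is zero. Using (7), in both cases
$$\Phi_{s+1}\le\Phi_s+sv_s\|a-x_s-\pi\|-\tfrac38\|u_s-\pi\|^2.$$
Now use $\|a-x_s-\pi\|\le\|u_s+x_s-a\|+\|u_s-\pi\|$ and the inequality $\alpha\theta-\frac38\theta^2\le\frac23\alpha^2$. This gives (8). ∎

### C.2 A restart certifies variation

For epoch $j$, let $m_j$ be its number of accepted steps, and let $\delta_j$ be the final value of $\|h\|$ before any reset. Let $V_j$ be the sum of $\|F^{(s+1)}-F^{(s)}\|_{\mathcal Z}$ over its consecutive steps. Then $\sum_jV_j\le V$. The acceptance test gives
$$\|g_s\|\le4\delta_j/s\qquad(1\le s\le m_j).\tag{9}$$

**Lemma 4.** *Every epoch has $m_j\ge1$. Every complete epoch has $V_j>0$ and $\delta_j\le5\eta m_jV_j$.*

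*Proof.* After line 3 of step $s$, the vector $h$ satisfies
$$\Phi_s\ge\|u_s\|\big(\tfrac12\|u_s\|-\|h\|\big).\tag{10}$$
By (8), $\Phi_1\le0$. Hence $\|u_1\|\le2\|h\|$, and the first step is accepted.

Now take a complete epoch, and write $m=m_j$ and $\delta=\delta_j$. For $s\le m$, inequalities (7) and (9) give
$$\|\pi_s\|\le2\|u_s\|+\|u_{s-1}\|\le12\delta.$$
The definition of $\pi_s$ telescopes to $s(x_s-a)=-\sum_{i\le s}\pi_i$. Thus $\|x_s-a\|\le12\delta$ and $\|u_s+x_s-a\|\le16\delta$.

Put $\omega=\sum_{s\le m}sv_s\le\eta mV_j$. Summing (8) yields
$$\Phi_{m+1}\le16\delta\omega+\tfrac23\omega^2.$$
Step $m+1$ is rejected, so $\|u_{m+1}\|>4\delta$, and (10) gives $\Phi_{m+1}>4\delta^2$. These two bounds are incompatible if $\omega\le\delta/5$. Hence $\omega>\delta/5\ge0$, which proves both claims. ∎

### C.3 A restart makes progress

**Lemma 5.** *We have $\delta_j\le D$ for every $j$, and $\sum_j\delta_j^2\le2D^2\Lambda$.*

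*Proof.* Let $a_j$ be the anchor of epoch $j$ and $h_j$ its final cut. Put $a_{j+1}=\Pi(a_j-h_j)$, also for the last epoch. Let $\zeta_j$ be the chosen equilibrium of the round in which $h_j$ was found. If $h_j=0$, use any round of the epoch.

By (2) and monotonicity, the pair $(x,g)$ that produced $h_j$ satisfies $\langle g,x-\zeta_j\rangle\ge0$. It follows that $\langle h_j,a_j-\zeta_j\rangle\ge\delta_j^2$. Hence $\delta_j\le\|a_j-\zeta_j\|\le D$, and
$$\|a_{j+1}-\zeta_j\|^2\le\|a_j-h_j-\zeta_j\|^2\le\|a_j-\zeta_j\|^2-\delta_j^2.$$
Replacing $\zeta_j$ by $\zeta_{j+1}$ on the left increases that side by at most $2D\|\zeta_{j+1}-\zeta_j\|$. The corresponding rounds are in nondecreasing order, so these distances sum to at most $P$. Telescoping gives $\sum_j\delta_j^2\le D^2+2DP\le2D^2\Lambda$. ∎

With a common equilibrium, take $\zeta_j=z^*$ for all $j$. Then $\|a_j-z^*\|$ is nonincreasing, so the lemma needs only $D\ge\|z_0-z^*\|$. No other part of the proof uses boundedness of $\mathcal Z$.

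### C.4 Final proof

The total number of steps is $\lfloor k/2\rfloor T\in[kT/3,\,kT/2]$. By Lemma 4, at least half of them are accepted. Therefore
$$kT/6\le\sum_jm_j\le kT/2.$$
Let $r=\min_tr_t(z_t)$. Apply (2) and (9) to the last accepted step of each epoch to get $\eta rm_j\le4\delta_j$. Summing gives
$$r\le\frac{48L}{kT}\sum_j\delta_j.\tag{11}$$

The incomplete epoch, if there is one, contributes at most $D$ to the sum. Write $\sum'$ for the sum over complete epochs, and note that $5\eta V\sum_jm_j\le\frac54\nu D$. Lemmas 4 and 5, with the Hölder and Cauchy–Schwarz inequalities, give
$$\sum{}'\delta_j\le\sum{}'\delta_j^{2/3}(5\eta m_jV_j)^{1/3}\le\big(2D^2\Lambda\cdot\tfrac54\nu D\big)^{1/3}\le\sqrt2\,D(\nu\Lambda)^{1/3},$$
$$\sum{}'\delta_j\le\sum{}'(5\eta Dm_jV_j)^{1/2}\le\sqrt2\,D\nu^{1/2}.$$
Each complete epoch contains its own change of the game, so there are at most $S$ of them. Lemma 5 then gives
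$$\sum{}'\delta_j\le\min\{\sqrt2\,D(S\Lambda)^{1/2},\ DS\}.$$
Thus $\sum_j\delta_j\le\sqrt2\,D\Gamma$. Since $48\sqrt2<70$, inequality (11) proves the theorem. ∎

## D Missing proofs of Theorem 3

The variant does not alter the CAG steps, so Lemmas 3–5 apply, now with $\sum_jm_j\le2T$. Let $\varepsilon_t$ be the value of $\|\eta F_t(x)+c\|$ for the pair announced in round $t$. Then $\eta\, r_t(z_t)\le\varepsilon_t$. By construction, $\varepsilon_t\le\|g\|$ for both steps of round $t$, and
$$\varepsilon_t\le\varepsilon_{t-1}+\eta\|F_t-F_{t-1}\|_{\mathcal Z}.\tag{12}$$

Let $t(j,s)$ be the round containing step $s$ of epoch $j$. Two consecutive steps are never both rejected, so every round contains an accepted step. Hence
$$\sum_t\varepsilon_t\le\sum_j\sum_{s\le m_j}\varepsilon_{t(j,s)},\qquad\varepsilon_{t(j,s)}\le4\delta_j/s.$$
The first epoch contributes at most $4D(1+\log 2T)$.

For $j\ge2$, let $W_j$ be the variation between the first step of epoch $j-1$ and the last step of epoch $j$. Then $\sum_jW_j\le2V$. Epoch $j-1$ is complete. Starting from its last accepted step and using (9), (12) and Lemma 4,
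$$\varepsilon_{t(j,s)}\le\frac{4\delta_{j-1}}{m_{j-1}}+\eta W_j\le21\eta W_j.$$
So the remaining epochs contribute at most
$$\Sigma=\sum_{j\ge2}\sum_{s\le m_j}\min\{4\delta_j/s,\ 21\eta W_j\}.$$

For $0<\theta<1$, we have $\min\{\alpha,\beta\}\le\alpha^\theta\beta^{1-\theta}$ and $\sum_{s\le m}s^{-\theta}\le m^{1-\theta}/(1-\theta)$. Taking $\theta=2/3$ and $\theta=1/2$, and using Hölder's inequality and Lemma 5,
$$\Sigma\le3\sum_{j\ge2}(4\delta_j)^{2/3}(21\eta W_jm_j)^{1/3}=O\big(D(\nu\Lambda)^{1/3}\big),$$
$$\Sigma\le2\sum_{j\ge2}(84\eta\,\delta_jW_jm_j)^{1/2}=O\big(D\nu^{1/2}\big).$$
Using only the first term of the minimum gives two more bounds:
$$\Sigma\le8\sum_j\delta_j\sqrt{m_j}=O\big(D(T\Lambda)^{1/2}\big),\qquad\Sigma\le4D\sum_jm_j\le8DT.$$
Since $S=T-1\ge T/2$, the four bounds together give $\Sigma=O(D\Gamma)$. Adding the first epoch and dividing by $\eta$ completes the proof. ∎
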